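Claude

*Autonomous unpublished manuscript*

UDC 519.21

# The optimal factor in ideal de-noising for an arbitrary noise distribution

Donoho and Johnstone showed that, in Gaussian noise, the oracle risk of a library of orthonormal bases of $\mathbb R^n$ with $M$ vectors can be attained within a factor of order $\log M$. We study the optimal factor, for the worst library, when the noise is i.i.d. with any known distribution of finite variance. For $M\ge n^{10}$ it equals, up to absolute constants, the best constant in a one-dimensional inequality between mean square error and mutual information. For $2n\le M<n^{10}$ this holds up to an additive term, the expected maximum of the squared noise. For densities with monotone tails that term can be dropped and the factor is found explicitly, with constants depending on the density. A second one-dimensional formula describes the worst single basis, and the worst library of given redundancy, up to the same additive term and a factor $O(\log\log n)$.

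Keywords: signal de-noising, oracle inequality, non-Gaussian noise, mutual information, Weibull distribution.

## Introduction

A signal $s\in\mathbb R^n$ is observed as $y=s+z$. The coordinates of $z$ are independent copies of a variable $Z$ with known law $\mu$, $\mathrm EZ=0$ and $\mathrm EZ^2=1$. An oracle who knows $s$ selects a basis from a library $\mathcal L$ and decides which coefficients of $y$ to keep. Denote its risk by $\mathcal R(s,\mathcal L)$. We ask for the smallest $\Pi$ such that some estimator satisfies

$$\mathrm E\|\hat s-s\|^2\le \Pi\,\bigl(1+\mathcal R(s,\mathcal L)\bigr)\quad\text{for all } s. \tag{1}$$

For Gaussian noise the factor is asymptotic to $2\log n$ in one basis [1]. A factor of order $\log M$ suffices for libraries [2] and for regression with $M$ predictors [3]. Ferrando and Pyke [4] treated strictly sub-Gaussian noise. Troshki [5] considered $\varphi$-sub-Gaussian noise and asked how lighter or heavier tails change the factor. That question is our starting point. The proofs in [5] treat the noise coordinates in a rotated basis as independent, which fails in general, so we do not use its bounds.

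Averkamp and Houdré [6, 7] studied wavelet thresholding in non-Gaussian noise. They observed that other estimators can do better when the noise is uniform; see also [9] for random designs. Minimax rates in the standard basis, over classes of noise laws, are found in [8]. These results concern particular bases, estimators or classes of laws.

The aim of this paper is a formula that covers every law and all estimators. Let $\Pi(n,M)$ be the optimal factor in (1) for the worst library with $M$ vectors. We prove that for $M\ge n^{10}$, with absolute constants,

$$\Pi(n,M)\asymp\sup_{(U,S)}\frac{\operatorname{mmse}(S\mid S+Z)}{\operatorname{mmse}(S\mid U)+I(U;S+Z)/\log M+1/n}.$$

Here $S$ is a real random variable, $U$ is discrete, and the pair is independent of $Z$. This is Theorem 2, which also covers $M\ge 2n$ up to the additive term $\mathrm E\max_i z_i^2$. Theorem 3 evaluates the formula for densities with monotone tails.

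For a single basis, $\log M$ is replaced by $\log(e+1/I)$, where $I=I(U;S+Z)$. Theorem 1 proves this up to the same additive term and a factor $O(\log\log n)$. Example 2 gives bounded noise for which the worst basis costs exactly the order $(\log n)^\gamma$, for any $0<\gamma<1$.

We borrow several ideas. Risk bounds by the chain rule for information appear in [10]. Our lower bound uses random codebooks as in [11], with an application of Jensen's inequality from [12]. The bound on a conditional mean by information is as in [13]. To exploit orthogonality, we read the data in rounds and postpone the coordinates that carry too much information.

## 1 Basic definitions and some preliminary results

Throughout, $n\ge3$. The letters $C,c$ denote positive absolute constants unless stated otherwise, and $N_*$ is a sufficiently large absolute constant. We write

$$\operatorname{mmse}(S\mid V)=\mathrm E(S-\mathrm E[S\mid V])^2,\qquad \nu_r=\mathrm E\max_{i\le r}z_i^2 .$$

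**Definition 1.** A library $\mathcal L$ is a finite family of orthonormal bases of $\mathbb R^n$. Let $\mathcal M$ be the set of its distinct vectors. Its redundancy is $\max_{\|x\|=1}\sum_{b\in\mathcal M}\langle x,b\rangle^2$. Put

$$\mathcal R(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\sum_{b\in\mathcal B}\min(\langle s,b\rangle^2,1)=\min_{F\subset\mathcal B\in\mathcal L}\bigl\{|F|+\operatorname{dist}(s,\operatorname{span}F)^2\bigr\},$$

$$\Pi(\mathcal L)=\inf_{\hat s}\sup_s\frac{\mathrm E\|\hat s-s\|^2}{1+\mathcal R(s,\mathcal L)}.$$

Let $\Pi(n,M)$ be the supremum of $\Pi(\mathcal L)$ over libraries with $|\mathcal M|\le M$. Let $\Pi^*(n,\rho)$ be the supremum over libraries of redundancy at most $\rho$.

Thus $\Pi^*(n,1)$ corresponds to the worst single basis. A wavelet packet library has redundancy at most $1+\log_2n$.

**Definition 2.** A test pair $(U,S)$ consists of a discrete variable $U$ and a square integrable real variable $S$, jointly independent of $Z$. For such a pair put

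$$Y=S+Z,\quad X=\mathrm E[S\mid U],\quad m=\operatorname{mmse}(S\mid Y),\quad d=\mathrm E(S-X)^2,\quad I=I(U;Y).$$

Let $\psi(x)=x/\log(e\rho+1/x)$, with $\psi(0)=0$. Taking suprema over test pairs with $I<\infty$, define

$$\Gamma(n,M)=\sup\frac{m}{d+I/\log M+1/n},\qquad \Gamma^*(N,\rho)=\sup\frac{m}{d+\psi(I)+1/N}\quad(N\ge1).$$

The function $\psi$ is increasing, $\psi(x)\le x$, and

$$\psi(I)\le D\ \Longrightarrow\ I\le D\log(e\rho+1/D). \tag{2}$$

Always $m\le1$. If $S$ has law $\mu$ and $U$ is constant, then $m=1/2$ and $d=1$. Hence $\Gamma,\Gamma^*\ge1/4$. Placing this $S$ in one coordinate shows that the standard basis $\mathcal B_0$ has $\Pi(\{\mathcal B_0\})\ge1/4$.

A prime denotes a conditionally independent copy given $Y$. With $Z'=Y-S'$ we have $S-S'=Z'-Z$ and $\mathrm E(S-S')^2=2m$.

The information density $\iota=\log\bigl(P(U\mid Y)/P(U)\bigr)$ satisfies $\mathrm E\iota=I$ and $\mathrm Ee^{-\iota}\le1$. Since $\iota_-\le e^{-\iota}$ and $\iota-1+e^{-\iota}\ge0$,

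$$\mathrm E\iota_+\le I+1,\qquad (\beta-1)P(\iota>\beta)\le I\quad(\beta>1). \tag{3}$$

**Lemma 1.** ([13], [14], [15])

*a) If $\phi$ is bounded and $U^*$ is a copy of $U$ independent of $Y$, then $\mathrm E\phi(U,Y)\le I(U;Y)+\log\mathrm Ee^{\phi(U^*,Y)}$.*

*b) If $\mathrm Ee^{\lambda(\zeta-\mathrm E\zeta)}\le e^{\lambda^2\tau^2/2}$ for all $\lambda$, then $\operatorname{Var}\mathrm E[\zeta\mid V]\le2\tau^2I(\zeta;V)$.*

*c) An integer-valued variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+1))$.*

*d) (Sudakov) A set $T\subset\mathbb R^n$ is covered by at most $\exp\{C\delta^{-2}(\mathrm E\sup_{x\in T}\langle g,x\rangle)^2\}$ balls of radius $\delta$, where $g$ is a standard Gaussian vector.*

For a random signal independent of $z$, the Bayes risk is at most $\Pi(\mathcal L)(1+\mathrm E\mathcal R(s,\mathcal L))$. The converse is a form of the minimax theorem.

**Lemma 2.** *If the Bayes risk of every square integrable random signal is at most $B(1+\mathrm E\mathcal R(s,\mathcal L))$, then $\Pi(\mathcal L)\le6B+2$.*

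*Proof.* Let $\tilde y=y+g/\sqrt n$ with $g$ standard Gaussian. Since $\sqrt{\mathcal R}$ is 1-Lipschitz, $\mathrm E\mathcal R(s+g/\sqrt n)\le2\mathrm E\mathcal R(s)+2$. So the Bayes risk of $s$ given $\tilde y$ is at most $(6B+2)(1+\mathrm E\mathcal R(s))$.

Take a dense sequence $s_1,s_2,\dots$ in $\mathbb R^n$. Separation of convex sets in $\mathbb R^l$ gives an estimator $f_l(\tilde y)$ whose risk at $s_j$ is at most $(6B+2)(1+\mathcal R(s_j))+1/l$ for all $j\le l$. The density of $z+g/\sqrt n$ is positive and continuous, so a subsequence of $f_l$ converges weakly in $L^2_{\rm loc}$. The limit obeys the bound at every $s_j$ by lower semicontinuity, and at every $s$ by Fatou's lemma. Finally, average it over $g$. □

**Lemma 3.** *We have $P(Z^2>2\nu_r)\le1/r$. If $P(B)\le2/r$, then $\mathrm E[Z^2;B]\le C\nu_r/r$.*

*Proof.* The first claim follows from $P(Z^2\le2\nu_r)^r\ge1/2$. For the second we may assume $r\ge4$. Take $r$ independent copies of $(Z,1_B)$. The event that exactly one copy of $B$ occurs gives $\nu_r\ge r(1-2/r)^{r-1}\mathrm E[Z^2;B]$. □

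## 2 Main results

We begin with three one-dimensional lemmas.

**Lemma 4.** *For $N\ge N_*$ and $n\ge N_*$,*

$$N\,\mathrm E[Z^2;|Z|>N]\le C\,\Gamma^*(N,\rho),\qquad n\,\mathrm E[Z^2;|Z|>n]\le C\,\Pi(\{\mathcal B_0\}).$$

*Proof.* For integers $|j|\ge N/2$ let $P(U=j)=\pi_j=\sqrt N\,P(|Z-j|\le2)$, and otherwise let $U=0$. Then $\sum j^2\pi_j\le C\sqrt N$ and $P(U\ne0)\le CN^{-3/2}$. Let $S$ be uniform on $[-N^{-1/2},N^{-1/2}]$ if $U=0$, and uniform on $[j-3,j+3]$ if $U=j\ne0$. By Hölder's inequality,

$$\sum\pi_j\log\frac1{\pi_j}\le C\sum\pi_j^{7/8}\le C\Bigl(\sum j^2\pi_j\Bigr)^{7/8}\Bigl(\sum_{|j|\ge N/2}j^{-14}\Bigr)^{1/8}\le \frac CN .$$

Therefore $d+I+\mathrm E\min(S^2,1)\le C/N$.

Let $q_j$ be the density of $Y$ restricted to $\{U=j\}$. On $[j-\frac12,j+\frac12)$ we have $q_0\le\pi_j/2$ and $q_j\ge\pi_jP(|Z|\le2)/6\ge\pi_j/8$. Any estimate is at distance at least $|j|/4$ from one of the two corresponding ranges of $S$. Hence

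$$m\ge\sum_{|j|\ge N/2}\frac{j^2}{64}\int_{j-1/2}^{j+1/2}q_0\ge c\,\mathrm E[Z^2;|Z|>N].$$

This proves the first inequality. For the second, take $N=n$ and a signal whose coordinates are independent copies of $S$. □

**Lemma 5.** *For a test pair and $0<t\le1$ there is $a\in\mathbb R$ such that*

$$\mathrm E\min((X-a)^2,t^2)\le C(d+I),\qquad \mathrm E[X-a;\,|X-a|\le t]=0.$$

*Proof.* For $|\omega|\le1$ we have $|\mathrm Ee^{\mathrm i\omega Z}|\ge1/2$. Pinsker's inequality gives $\mathrm E|\mathrm E[e^{\mathrm i\omega Y}\mid U]-\mathrm Ee^{\mathrm i\omega Y}|^2\le2I$. It follows that $\mathrm E|e^{\mathrm i\omega X}-\mathrm Ee^{\mathrm i\omega S}|^2\le2d+16I$. For an independent copy $X^*$, integration over $\omega\in[0,1]$ yields $\mathrm E\min((X-X^*)^2,1)\le C(d+I)$.

Let $a$ minimize $\mathrm E\min((X-a)^2,t^2)$. The first claim follows. The point $a$ also minimizes $a'\mapsto\mathrm E[(X-a')^2;|X-a|\le t]$, which gives the second. □

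**Lemma 6.** *Let $N\ge N_*$. Let $U,S$ be square integrable, $U\in N^{-1}\mathbb Z$, and $Y=S+\zeta$. Let $\varepsilon$ be the expected total variation distance between $\mu$ and the law of $\zeta$ given $(U,S)$. Let $\hat S$ be the conditional mean of $S$ given $Y$ and the event $|\zeta|\le N$, with $\hat S=Y$ where this is undefined. Then $|\hat S-Y|\le N$ and*

$$\mathrm E[(\hat S-S)^2;|\zeta|\le N]\le\Gamma^*(N,\rho)\Bigl(\mathrm E(S-U)^2+\psi\bigl(I(U;Y)+\tfrac1N\bigr)+\tfrac1N\Bigr)+N^4\varepsilon+N^{-18}\operatorname{Var}U.$$

*Proof.* The estimator $\hat S$ minimizes the left side, so it suffices to find some estimator obeying the bound. If $\varepsilon>N^{-2}$ or $\operatorname{Var}U>N^{20}$, take $Y$.

Otherwise, construct $Z$ with law $\mu$, independent of $(U,S)$, such that $B=\{Z\ne\zeta\}$ has probability $\varepsilon$. By the chain rule and Lemma 1c,

$$I(U;S+Z)-I(U;Y)\le H(1_B)+\varepsilon H(U\mid B)\le C\varepsilon\log(N/\varepsilon)\le1/N.$$

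Let $f(S+Z)=\mathrm E[S\mid S+Z]$, and project $f(Y)$ onto $[Y-N,Y+N]$. When $|\zeta|\le N$, the resulting error is at most $\min(|f(Y)-S|,2N)$. So the left side is at most $\operatorname{mmse}(S\mid S+Z)+4N^2\varepsilon$. Now apply Definition 2. □

The geometry of the library enters through the next lemma, whose bound does not involve $n$. Let $P_A$ be the projection onto the coordinates in $A$.

**Lemma 7.** *Let $\mathcal L$ have redundancy at most $\rho$. Let $k\in\mathbb N$, $Q\ge2$, $w\in\mathbb R^n$ and $|A|\le Qk$. Then the set*

$$\{P_As:\ \mathcal R(s,\mathcal L)\le k,\ \|s-w\|^2\le Qk\}$$

*is covered by at most $(\rho Q)^{Ck}$ balls of radius $2\sqrt k$.*

*Proof.* In a best basis for $s$, let $F=\{b:|\langle s,b\rangle|\ge1\}$. Let $\theta_b$ be an integer nearest to $\langle s,b\rangle$, and put $x_{F'}=\sum_{b\in F'}\theta_bb$ for $F'\subset F$. Then $|F|\le k$ and $\|s-x_F\|^2\le k$.

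Put $\delta=\rho^{-1/2}Q^{-3/2}$. Let $F_1$ consist of the $b\in F$ with $|\langle w,b\rangle|\ge1$. Split the rest into $F_2$, where $\|P_Ab\|>\delta$, and $F_3$. Off $F_1$ we have $|\theta_b|\le|\langle s-w,b\rangle|+3/2$. Hence

$$\|x_{F_2\cup F_3}\|\le3\sqrt{Qk},\qquad\operatorname{dist}(w,\operatorname{span}F_1)\le5\sqrt{Qk}.$$

We first count the possible sets $F_1$ of size $j\le k$. Give an ordered orthonormal tuple $(b_1,\dots,b_j)$ from $\mathcal M$, with all $\langle w,b_i\rangle\neq0$, the weight

$$\prod_{i\le j}\frac{\langle w,b_i\rangle^2}{\rho\|w_{i-1}\|^2},\qquad w_i=w-\sum_{l\le i}\langle w,b_l\rangle b_l .$$

Since $\langle w,b_i\rangle=\langle w_{i-1},b_i\rangle$, these weights sum to at most 1.

Take independent exponential variables with rates $\langle w,b\rangle^2$, $b\in F_1$, and one more with rate $\|w_j\|^2\le25Qk$. The total weight of the orderings of $F_1$ is $\rho^{-j}$ times the probability that the last variable is the largest. Comparing all the variables with $1/Q$, we see that this weight is at least $e^{-25k}(2\rho Q)^{-k}$. So there are at most $(C\rho Q)^k$ sets $F_1$.

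Since $\sum_{b\in\mathcal M}\|P_Ab\|^2\le\rho|A|$, there are at most $(e\rho Q/\delta^2)^k$ sets $F_2$. The integer coefficients on $F_1\cup F_2$ lie within distance $2\sqrt{Qk}$ of those of $w$. This leaves at most $(CQ)^k$ choices for them.

Finally, by Hölder's inequality the set $T$ of possible vectors $P_Ax_{F_3}$ satisfies

$$\mathrm E\sup_{x\in T}\langle g,x\rangle\le3\sqrt{Qk}\,k^{1/4}\Bigl(3\sum_{\|P_Ab\|\le\delta}\|P_Ab\|^4\Bigr)^{1/4}\le CQ^{1/2}k\,(\delta^2\rho Q)^{1/4}=Ck.$$

By Lemma 1d, $T$ is covered by $e^{Ck}$ balls of radius $\sqrt k$. Multiplying the counts completes the proof. □

The lower bounds use the following random signal. Fix a test pair and integers $r\le n$, $K\ge2$. A *codebook* is an array $U_i^j$, $i\le r$, $j\le K$, of independent copies of $U$. Let $x^j$ be the vector of the corresponding values of $X$. Choose $L$ uniformly from $\{1,\dots,K\}$. Draw $s_1,\dots,s_r$ independently, with $s_i$ from the law of $S$ given $U=U_i^L$. The remaining coordinates are zero. The codebook is known to the estimator.

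**Lemma 8.** *If $\beta+4(rI+1)\le\log K$, then the Bayes risk, averaged over codebooks, is at least*

$$\frac r{16}\,\mathrm E[(S-S')^2;\ \iota\le\beta,\ \iota'\le\beta].$$

*Proof.* The posterior probability of $L=j$ is proportional to $\lambda_j=\prod_ie^{\iota(U_i^j,y_i)}$. The Bayes risk is half the expected squared distance between two posterior samples. Keep only the samples with different indices. By symmetry, the average risk is at least

$$\frac{K-1}2\,\mathrm E\,\frac{\sum_{i\le r}(S_i-S_i')^2}{\lambda_1+\lambda_2+\sum_{j\ge3}\lambda_j}.$$

Here $(U_i^1,S_i,y_i,U_i^2,S_i')$ are independent copies of $(U,S,Y,U',S')$, and the other codewords are independent of them.

For $j\ge3$ the conditional mean of $\lambda_j$ is 1. By Jensen's inequality we may replace their sum by $K-2$. This gives the lower bound

$$\frac18\sum_{i\le r}\mathrm E[(S_i-S_i')^2;\ \lambda_1\le K,\ \lambda_2\le K].$$

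Fix $i$. Apply the first inequality in (3) to the other $r-1$ coordinates together. With probability at least $1/2$, their contributions to $\log\lambda_1$ and $\log\lambda_2$ are both at most $4(rI+1)$. This event is independent of coordinate $i$, and the lemma follows. □

If $rd\le1$ and each $x^j$ is proportional to a vector of the library, the mean oracle risk is at most 2. This can be arranged with $K$ bases. For small codebooks one basis is enough.

**Lemma 9.** *Let $2r\le n$, $rd\le1$ and $K\le r^{1/10}$. Suppose that $\epsilon=\mathrm E\min(X^2,1)\le r^{-9/10}$ and $\mathrm E[X;|X|\le1]=0$. Then each codebook can be assigned one basis so that the mean oracle risk is at most $C$.*

*Proof.* Call an entry $x_i^j$ large if $|x_i^j|>1$. At a coordinate with exactly one large entry, set the other entries to zero. The expected energy removed from $x^j$ is at most $rK\epsilon^2\le1$. At a coordinate with two or more large entries, set all entries to zero and put that coordinate vector in the basis. The expected number of such coordinates is at most $rK^2\epsilon^2\le1$.

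The inner product $g_{jl}$ of two modified codewords is a sum of $r$ independent centered terms of variance at most $\epsilon^2$. Hence $\mathrm E\sum_{l\ne j}|g_{jl}|\le K\sqrt r\,\epsilon\le1$.

For each pair $j<l$ use one new coordinate. In it, give codeword $j$ the entry $\sqrt{|g_{jl}|}$ and codeword $l$ the entry $-\operatorname{sign}(g_{jl})\sqrt{|g_{jl}|}$. This takes at most $K^2\le r$ coordinates and makes the codewords orthogonal. Normalize the nonzero ones, add them to the chosen coordinate vectors, and complete the system to a basis. The second formula for $\mathcal R$ in Definition 1 gives the claim. □

**Theorem 1.** *Let $Z$ be any centered variable of variance 1, and let $\rho\ge1$. Let $J\ge0$ be the least integer with $n^{2^{-J}}\le\max(\rho,\log n)$. Then*

$$c\,\Gamma^*(n,\rho)-\nu_n\ \le\ \Pi^*(n,\rho)\ \le\ C\sum_{j=0}^J\Gamma^*\bigl(n^{2^{-j}},\rho\bigr). \tag{4}$$

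*In particular, $\Pi^*(n,\rho)\le C\,\Gamma^*(n,\rho)\log\log n$.*

*Proof. Lower bound.* Take a test pair. Put $D=d+\psi(I)+1/n$ and $r=\lfloor1/(1000D)\rfloor$. If $r<N_*$, then $m/D\le C\le C\nu_n$.

Otherwise put $K=\lfloor\max(\rho,r^{1/10})\rfloor$. Since $e\rho+1/D\le K^{12}$, inequality (2) gives $8(rI+1)\le\log K$. If $K\le\rho$, use one basis for each codeword. If $K>\rho$, then $d+I\le Cr^{-1}\log r$. By Lemma 5 with $t=1$, a translate of $S$ satisfies the assumptions of Lemma 9, and translation does not change $m,d,I$. In both cases the redundancy is at most $\rho$ and the mean oracle risk is at most $C$.

Apply Lemma 8 with $\beta=\frac12\log K$. By (3), the event $\{\max(\iota,\iota')>\beta\}$ has probability at most $2/r$. By Lemma 3, it contributes at most $C\nu_n/r$ to $\mathrm E(Z-Z')^2=2m$. Thus $rm\le C(\Pi^*(n,\rho)+\nu_n)$, which proves the lower bound.

*Upper bound.* Put $G(N)=\Gamma^*(N,\rho)$, $N_j=n^{2^{-j}}$ and $\Sigma=\sum_{j\le J}G(N_j)$. Fix a library and a square integrable random signal, and put $k=1+\mathrm E\mathcal R(s,\mathcal L)$. By Lemma 2 it suffices to bound the Bayes risk by $C\Sigma k$.

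*Step 1: the procedure.* We read the data in rounds. Let $A_j$ be the set of coordinates unread before round $j$, with $A_0=\{1,\dots,n\}$. Round $j$ takes place if $j\le J$ and $N=N_j\ge\max(N_*,\Sigma^{1/5})$. It has three parts.

(i) For $i\in A_j$ observe $W_i=y_i+N^8g_i$, where the $g_i$ are fresh standard Gaussian variables. Form the vector with coordinates $W_i$ on $A_j$ and the earlier estimates $\hat s_i$ elsewhere. Round it to $w\in n^{-1}\mathbb Z^n$.

(ii) Put $Q=N^{18}\log n$ and
$$\kappa=\bigl\lceil1+\mathcal R(s,\mathcal L)+(|A_j|+\|s-w\|^2)/Q\bigr\rceil.$$
In the covering of Lemma 7 for $(\kappa,Q,w,A_j)$, let $\Theta$ be the centre of the first ball containing $P_{A_j}s$. Let $U_i$ be $\Theta_i$ rounded to $N^{-1}\mathbb Z$. These variables are not observed.

(iii) Go through $i\in A_j$ in increasing order. Let $I_i$ be the mutual information of $U_i$ and $y_i$ under their conditional law given the history, that is, everything observed so far. If $j=J$ or $I_i\le N^{-1/8}$, read $y_i$ and call this reading *ordinary*. Otherwise read $y_i$ only if an independent coin $\xi_{ij}$, with success probability $N^{-1/4}$, succeeds. When $y_i$ is read, let $\hat s_i$ be the estimator of Lemma 6 for the conditional law of $(U_i,s_i,z_i)$, and put
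$$\Delta_i=(\hat s_i-s_i)^2\,1\{|z_i|\le N\}.$$

After the last round, put $\hat s_i=y_i$ for every unread coordinate.

Each observation involves one coordinate of $y$, selected by the past and by independent randomness. Therefore, given $s$ and the history, the $z_i$ remain independent. The conditional law of an unread $z_i$ changes only in part (i). Let $\varepsilon_{ij}$ be its total variation distance from $\mu$ after part (i) of round $j$. With $N_{-1}=\infty$, put

$$\varepsilon_j=\mathrm E\sum_{i\in A_j}\varepsilon_{ij},\qquad t_j=\mathrm E\sum_{i\in A_j}z_i^2\,1\{N_j<|z_i|\le N_{j-1}\}.$$

A coordinate read in round $j$ satisfies $(\hat s_i-s_i)^2\le\Delta_i+4z_i^21\{|z_i|>N_j\}$. The sets $A_j$ are nested. So, summing over the coordinates read in rounds $0,\dots,j$,

$$\mathrm E\sum\bigl((\hat s_i-s_i)^2-\Delta_i\bigr)\le4(t_0+\dots+t_j). \tag{5}$$

*Step 2: induction over rounds.* Clearly $|A_0|\le N_0k$. We show that every round which takes place satisfies

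$$t_j\le CG(N_j)k,\qquad\varepsilon_j\le N_j^{-4}k, \tag{6}$$

and, if $j<J$,

$$\mathrm E|A_{j+1}|\le N_{j+1}k,\qquad\mathrm E\sum_{i\text{ read in round }j}\Delta_i\le CG(N_j)k\log n. \tag{7}$$

The constants here do not depend on $j$ or on $N_*$, so $N_*$ may be chosen last. Assume these bounds for the earlier rounds.

For $j=0$, the bound on $t_j$ is Lemma 4. For $j\ge1$, the same lemma gives

$$t_j\le Nk\,\mathrm E[Z^2;|Z|>N]+N_{j-1}^2\varepsilon_{j-1}\le CG(N)k.$$

Splitting at $N_{j-1}=N^2$, we also get

$$\mathrm E\sum_{i\in A_j}z_i^2\le N^5k+t_0+\dots+t_{j-1}\le N^5k+C\Sigma k. \tag{8}$$

This bound is trivial for $j=0$, and it does not require round $j$ to take place. If the round does take place, its right side is at most $N^6k$.

The laws of $x+N^8g_i$ and $x'+N^8g_i$ are at total variation distance at most $|x-x'|/(2N^8)$. So observing $W_i$ moves the conditional law of $z_i$, on average, by at most $N^{-8}$ times the conditional mean of $|z_i|$. With $\varepsilon_{-1}=0$, the Cauchy–Schwarz inequality gives

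$$\varepsilon_j\le\varepsilon_{j-1}+N^{-8}\,\mathrm E\sum_{i\in A_j}|z_i|\le(N^{-8}+N^{-9/2})k\le N^{-4}k.$$

This proves (6).

By (8), $\mathrm E\sum_{A_j}(W_i-s_i)^2\le2N^{17}k$. By (5)–(7), the earlier estimates have total risk at most $C\Sigma k\log n$. Hence $\mathrm E\|s-w\|^2\le Qk$ and $\mathrm E\kappa\le4k$.

Given the history after part (i), the variable $\Theta$ has a prefix code of length $C\kappa\log(\rho Q)$. So its conditional entropy is at most $Ck\log(\rho Q)$. Each $U_i$ is a function of $\Theta$, and the decision to read $y_i$ is made before $y_i$ is seen. The chain rule therefore gives

$$\mathrm E\sum_{i\text{ read in round }j}I_i\le Ck\log(\rho Q). \tag{9}$$

Moreover,

$$\mathrm E\sum_{A_j}(s_i-U_i)^2\le Ck,\qquad\mathrm E\sum_{A_j}(U_i-W_i)^2\le N^{18}k.$$

The second sum bounds the conditional variances of the $U_i$, because $W_i$ belongs to the history. Now sum Lemma 6, either over all readings of the round or over the ordinary ones. Using (6) and $G\ge1/4$, we obtain in both cases

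$$\mathrm E\sum\Delta_i\le G(N)\Bigl(Ck+\mathrm E\sum\psi(I_i+1/N)\Bigr). \tag{10}$$

Let $j<J$. Then $N>\max(\rho,\log n)$, so $\log(\rho Q)\le20\log N$. Since $\psi(x)\le x$, inequalities (9) and (10) give the second bound in (7).

Every coordinate of $A_{j+1}$ has $I_i>N^{-1/8}$, and each coordinate with this property is read with probability $N^{-1/4}$. By (9),

$$\mathrm E|A_{j+1}|\le CN^{3/8}k\log N\le\sqrt N\,k.$$

The induction is complete.

*Step 3: the total risk.* An ordinary reading in a round $j<J$ satisfies $\psi(I_i+1/N)\le CI_i/\log N+1/N$. By (9) and (10), these readings contribute at most $CG(N_j)k$ to $\mathrm E\sum\Delta_i$.

In round $J$ we use $\psi(x)\le x/\log(e\rho)$. Its contribution is at most

$$CG(N_J)k\Bigl(1+\frac{\log\max(\rho,\log n)}{\log(e\rho)}\Bigr)\le C(J+1)G(N_J)k\le C\Sigma k.$$

Indeed, if $\rho<\log n$, then $2^J\ge\log n/\log\log n\ge\sqrt{\log n}$.

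If the procedure stops before some round $j\le J$, then $N_j^5\le C\Sigma$. By (8), the unread coordinates then cost at most $C\Sigma k$. Together with (5), this bounds the total risk of the ordinary and unread coordinates by $C\Sigma k$.

Toss all coins in advance, and let $\Omega_i$ be the event that all coins of coordinate $i$ fail. It is independent of $(s,z)$, and $P(\Omega_i)\ge1/2$. Conditionally on $\Omega_i$, the value $\hat s_i$ is a randomized estimator based on $y$. Hence

$$\operatorname{mmse}(s_i\mid y)\le2\,\mathrm E[(\hat s_i-s_i)^2;\Omega_i].$$

On $\Omega_i$, coordinate $i$ is ordinary or unread. Summing over $i$ proves (4). The last assertion follows because $G$ is nondecreasing and $J+1\le C\log\log n$. □

**Theorem 2.** *Let $Z$ be any centered variable of variance 1. If $M\ge2n$, then*

$$c\,\Gamma(n,M)-\nu_n\le\Pi(n,M)\le C\,\Gamma(n,M).$$

*If $M\ge n^{10}$, then*

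$$c\,\Gamma(n,M)\le\Pi(n,M)\le C\,\Gamma(n,M).$$

*Proof.* A library with $M$ vectors has redundancy at most $M$. Apply Theorem 1 with $\rho=M$, for which $J=0$. Since $I/\log M\le C\psi(I)+1/n$, we have $\Gamma^*(n,M)\le C\Gamma(n,M)$. This gives the upper bound.

For the lower bounds write $\Pi=\Pi(n,M)$, $D=d+I/\log M+1/n$ and $r=\lfloor1/(1000D)\rfloor$. Pairs with $r<N_*$ satisfy $m/D\le C\le C\Pi$, so we may suppose that $r$ and $n$ are large.

If $r\le\sqrt M$, take $K=\lfloor\sq M/2\rfloor$ and one basis for each codeword, with the bases differing only in the first $r$ coordinates. This uses at most $n+Kr\le M$ vectors. If $r>\sqrt M$, take $K=\lfloor r^{1/10}\rfloor$ and use Lemmas 5 and 9. In both cases $8(rI+1)\le\log K$. The argument of Theorem 1 gives $m/D\le C(\Pi+\nu_n)$.

Now let $M\ge n^{10}$. By Lemma 4, every event $B$ with $P(B)\le Cn^{-3}$ satisfies

$$\mathrm E[(S-S')^2;B]\le4n^2P(B)+8\,\mathrm E[Z^2;|Z|>n]\le C\Pi/n. \tag{11}$$

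Suppose first that $U$ takes at most $2n^4$ values. Since $e^\iota\le1/P(U)$, we have $P(\iota>7\log n)\le2n^{-3}$. Apply Lemma 8 with $\beta=7\log n$ and $K=\lfloor M/n\rfloor$, using one basis for each codeword. Together with (11), this gives

$$m\le C\Pi\,(d+I/\log M+1/n). \tag{12}$$

For a general pair, round $X$ to $\bar U\in n^{-1}\mathbb Z$ and put $V=\lfloor\bar U/n^3+u\rfloor$. Since $d\le1$, we have $\mathrm E|\bar U-\bar U'|\le C$. Averaging over $u\in[0,1]$ shows that $P(V\ne V')\le Cn^{-3}$ for some $u$. Moreover,

$$\mathrm E[(S-S')^2;V=V']=2\,\mathrm E\sum_vP(V=v\mid Y)^2\operatorname{Var}(S\mid Y,V=v)\le2\operatorname{mmse}(S\mid Y,V).$$

So (11) gives $m\le\operatorname{mmse}(S\mid Y,V)+C\Pi/n$.

Conditionally on $V$, the pair $(\bar U,S)$ is a test pair and $\bar U$ takes at most $2n^4$ values. Apply (12) to it and average over $V$. We have $\mathrm E(S-\bar U)^2\le d+n^{-2}$ and $I(\bar U;Y\mid V)\le I$. Hence (12) holds for every test pair. □

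**Remark 1.** Theorem 2 also holds for variable selection in regression, as considered in [3]. There $\mathcal M$ is any set of $M$ vectors, and $F$ in Definition 1 ranges over all its subsets. The lower bounds persist, since the oracle risk can only decrease. For the upper bound, the conclusion of Lemma 7 with $\rho=M$ follows by covering a ball in each of at most $(M+1)^k$ subspaces of dimension at most $k$.

**Theorem 3.** *Let $M\ge2n$ and*

$$B(n,M)=\max_{1\le r\le n}\ \nu_r\min\Bigl(\frac nr,\ \frac{\log M}{\log(er)}\Bigr).$$

*For every centered law of variance 1, $\Pi(n,M)\le CB(n,M)$. Suppose in addition that $Z$ has a density which is monotone near $+\infty$ and near $-\infty$. Then, with constants depending on this density,*

$$\Pi(n,M)\asymp\Gamma(n,M)\asymp B(n,M),$$

*and the term $\nu_n$ may be omitted in (4).*

*Proof.* Write $\ell=\log M$ and $B=B(n,M)\ge1$. If $\ell>n$, then $B\ge n\ge\Gamma$. Otherwise let $r_0$ be the largest $r\le n$ with $r\ell\le n\log(er)$. Then

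$$\nu_r\le(B/\ell)\log(er)\quad(r\le r_0),\qquad\nu_{r_0}/r_0\le2B/n.$$

By Lemma 3, the variable $Z_1=Z1\{Z^2\le2\nu_{r_0}\}$ is sub-Gaussian with $\tau^2\le CB/\ell$, and $\mathrm E(Z-Z_1)^2\le CB/n$.

For a test pair, symmetry gives $\mathrm E(X'-X)^2=2\,\mathrm E[(X'-X)(S-X+Z)]$. Put $V=(U,U')$. By the Cauchy–Schwarz inequality,

$$m\le\mathrm E(S-X')^2\le Cd+C\operatorname{Var}\mathrm E[Z\mid V].$$

Also $I(Z;V)\le I(Z,U;U')\le I(Y;U')=I$. Lemma 1b now gives $m\le CB(d+I/\ell+1/n)$. Thus $\Gamma\le CB$, and Theorem 2 gives the first claim.

From here on, constants depend on the density $f$. Let $f$ be monotone on each of the half-lines $|x|\ge t_0$. The pair $U=S=\pm a$, with $a$ small and fixed, shows that $\Gamma\ge c\min(n,\ell)$. This handles the terms of $B$ with $\nu_r\le C$.

For $r\ge2$ choose $t$ with $P(|Z|>t)=1/r$. If $t<2t_0+20$, then $r$ or $Z$ is bounded by a constant, and so $\nu_r\le C$. Otherwise let $Z^*$ be an independent copy of $Z$. Let $U=S$ be an integer nearest to $Z^*/2$ when $|Z^*|>t$, and zero otherwise. Then $d=0$, and $I\le C\log(er)/r$ by Lemma 1c.

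For $j\ne0$, monotonicity gives $\pi_j=P(S=j)\le2f(y)$ whenever $|y-j|\le2$. Therefore

$$\int_{j-2}^{j+2}\min\{(1-1/r)f(y),\ \pi_jf(y-j)\}\,dy\ge\pi_j\int_{-2}^2\min(1/4,f)\ge c\pi_j.$$

Each point lies in at most five of these intervals. Comparing the values $S=0$ and $S=j$, we get

$$m\ge c\sum j^2\pi_j\ge c\,\mathrm E[Z^2;|Z|>t]\ge c\nu_r/r.$$

The last step uses $\nu_r\le t^2+r\,\mathrm E[Z^2;|Z|>t]$ and $t^2\le r\,\mathrm E[Z^2;|Z|>t]$. Hence $\Gamma\ge cB$.

Finally, take $r=n$. Either $\nu_n\le C$, or a signal with independent coordinates distributed as $S$ shows that $\Pi(\{\mathcal B_0\})\ge c\nu_n$. In both cases $\nu_n$ is absorbed in Theorems 1 and 2. □

In the examples the constants depend on the law, so we do not normalize the variance.

**Example 1.** Let $M\ge2n$ and $\ell=\min(\log M,n)$. For the centered Weibull law considered in [5], $P(|Z|>x)=\exp(-x^q)$ and $\nu_r\asymp(\log er)^{2/q}$. Theorem 3 gives

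$$\Pi(n,M)\asymp\begin{cases}\ell,&q\ge2,\\ \ell\,\bigl(\log(en/\ell)\bigr)^{2/q-1},&0<q<2.\end{cases}$$

So for the worst library, Weibull tails lighter than Gaussian do not improve the order. For Student's law with $p>2$ degrees of freedom, $\nu_r\asymp r^{2/p}$ and

$$\Pi(n,M)\asymp n^{2/p}\bigl(\ell/\log(en/\ell)\bigr)^{1-2/p}.$$

**Example 2.** Let $0<\gamma<1$, and let $Z$ have density proportional to

$$(1-|x|)\log^{-\gamma}\frac e{1-|x|},\qquad|x|<1.$$

Theorem 3 gives $\Pi(n,2n)\asymp\log n$. We show that, in contrast,

$$\Pi^*(n,1)\asymp(\log n)^\gamma .$$

By Theorems 1 and 3, it suffices to prove that $\Gamma^*(N,1)\asymp\log^\gamma N$ for large $N$. The sum in (4) is then dominated by a geometric series.

For the lower bound take $U=S=\pm a$, with equal probabilities and $a^2=N^{-1}\log^\gamma N$. The squared Hellinger distance between the two shifted laws is at most $Ca^2\log^{1-\gamma}(1/a)$. It bounds $I$ up to a constant. Hence $\psi(I)\le C/N$, while $m\ge ca^2$.

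For the upper bound take a pair for which $D=d+\psi(I)+1/N$ is small. By (2), $I\le CD\log(1/D)$. Put $t=\delta^4=D^{1/10}$, and translate $S$ so that Lemma 5 holds with $a=0$. Then both $P(|X|>t)$ and $P(|S|>t/4)$ are at most $D^{0.7}$. Estimating $S$ by the point of $[Y-1,Y+1]$ nearest to zero gives

$$m\le C\bigl(d+\mathrm E\min(X^2,1)\bigr).$$

Let $\mathcal E=\{|X|>t,\ |Y|>1+t/4\}$. Note that $|Y|>1+t/4$ implies $|S|>t/4$. Lemma 1a with $\phi=0.4\log(1/D)1_{\mathcal E}$ therefore gives $P(\mathcal E)\le CD$. If $|X|>t$ and $|S-X|\le|X|/2$, the conditional probability of $\mathcal E$ is at least $c\min(X^2,1)/\log^\gamma(1/t)$. Hence

$$\mathrm E[\min(X^2,1);|X|>t]\le4d+CD\log^\gamma(1/D).$$

It remains to treat the centered variable $X_0=X1\{|X|\le t\}$. Take a smooth function $h$ equal to $1/(1+\delta-x)$ for $x\le1$, with $|h^{(i)}|\le C\delta^{-i-1}$ for $i=0,1,2$. Then

$$\Phi:=\mathrm Eh'(Z)=\mathrm Eh(Z)^2\asymp\log^{1-\gamma}(1/D),\qquad\mathrm Eh(Y)^2\le3\Phi.$$

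Taylor's formula and $\mathrm E[X_0S]=\mathrm EX_0^2$ give

$$\mathrm E[X_0h(Y)]\ge\Phi\,\mathrm EX_0^2-C\delta(\mathrm EX_0^2+d).$$

Apply Lemma 1a with $\phi=X_0h(Y)/6$, for which $|\phi|\le1$. It gives $\mathrm E\phi\le I+\Phi\,\mathrm EX_0^2/12$. Thus

$$\mathrm EX_0^2\le C(I/\Phi+d)\le CD\log^\gamma(1/D).$$

Since $D\ge1/N$, we conclude that $m\le CD\log^\gamma N$.

## 3 Conclusions

For libraries with $M\ge n^{10}$ vectors, the optimal worst-case factor in ideal de-noising is determined up to absolute constants for every known noise law of finite variance. For densities with monotone tails it is determined for all $M\ge2n$, and its order is a function of the expected maxima $\nu_r$. For a single basis the answer can depend on finer features of the law, such as the behaviour of the density at the ends of its support in Example 2.

The results have limitations. We have not removed $\nu_n$ from the lower bounds for arbitrary laws when the library is small. We have also not shown that the sum in (4) can always be replaced by its first term. It can be so replaced if $\rho\ge n^\epsilon$, or if $\Gamma^*(N,\rho)/\log^\epsilon(eN)$ is nondecreasing up to a constant factor, with constants depending on $\epsilon>0$ and that factor. In general a gap of at most order $\log\log n$ remains. Finally, the estimator uses the noise law and is obtained by a minimax argument, and we give no efficient algorithm for it.
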